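\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=2.7cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\errval}{\mathrm{e}_{\mathrm{val}}}
\newcommand{\errgen}{\mathrm{e}_{\mathrm{gen}}}
\newcommand{\errcv}{\mathrm{e}_{\mathrm{Kcv}}}
\newcommand{\Strain}{S_{\mathrm{tr}}}
\newcommand{\hatT}{\widehat{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\ind}{\mathbf{1}}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{On the attainability of validation errors\\ after unsupervised preprocessing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
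When a feature transformation is fitted to all the inputs before the data are split, the validation error may fall far below the risk of the fitted model, although no labels have leaked. This leaves open the question behind the textbook view that such preprocessing gives no unfair advantage: can \emph{any} predictor deliver the reported error on new data?

We answer this question for arbitrary unsupervised pipelines, assuming only i.i.d.\ observations and a bounded loss. From the data, $k$ spare unlabeled inputs and reruns of the pipeline, we construct a randomized predictor whose risk, with probability $1-\delta$, exceeds the observed validation error by at most $\epsilon$. If the validation set has size $m\gtrsim\log(1/\delta)/\epsilon^3$, then $k=O(\log(1/\delta)/\epsilon)$ suffices, in any dimension and without stability. For small $\epsilon$ and $\delta$ this order is optimal in the worst case, among all predictors and even if the spare inputs are labeled. In particular, with no spare inputs the reported error can be unattainable. With $k=\lfloor m/2\rfloor$ the excess is $O(\sqrt{\log(1/\delta)/m})$, as for an uncontaminated holdout set. The guarantee extends to cross-validation with large folds and to model selection. The construction is not computationally efficient, but a batch of $m$ test points can be labeled at nearly the holdout rate with $O(\delta^{-1}\log m)$ reruns.
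\end{abstract}

\section{Introduction}\label{sec:intro}

A predictive study usually ends with a number, the error measured on a validation set. Readers draw two conclusions from it. The first is that the fitted model will have about this error on new data. The second is that the prediction problem can be solved to this accuracy. When the validation set plays no part in fitting, Hoeffding's inequality justifies both.

Often, however, the validation \emph{inputs} do play a part. They enter the means and variances used for scaling, a screen for high-variance features, a principal component analysis or the pretraining of a representation. Hastie, Tibshirani and Friedman (2009, p.~246) permit unsupervised screening before cross-validation, on the grounds that a step which never sees the labels confers no ``unfair advantage''. Moscovich and Rosset (2022) showed that the first conclusion can nevertheless fail. Common preprocessing steps bias the validation error, and for general pipelines the bias need not vanish as the sample grows.

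Their results concern the model that happened to be fitted, and so leave the second conclusion open. If some predictor does reach the reported error, then the study has found a real signal and only its deployment is at fault. If none does, then the advantage was unfair in the strongest sense. We call the validation error \emph{attainable} in the first case. For i.i.d.\ data, a loss in $[0,1]$ and a validation set of size $m$, we prove two complementary results.

\paragraph{Without further data, the reported error can be unattainable.}
For every large $m$ there is an artificial unsupervised pipeline that defeats every learning rule. On some distribution, with probability at least $0.02$, its validation error is more than $0.01$ below the risk that the rule achieves from the same data (Theorem~\ref{thm:lower}).

\paragraph{With a few unlabeled inputs, it is always attainable.}
Given $k\le m/2$ spare unlabeled inputs and the ability to rerun the pipeline, one can build a randomized predictor $\hat g$ such that, with probability $1-\delta$,
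\[
\errgen(\hat g)\le \errval+O\left(\frac{L}{k}+\frac{\sqrt L}{(km)^{1/4}}\right),\qquad L=\log\frac6\delta
\]
(Theorem~\ref{thm:main}). Here $\errgen$ is the risk and $\errval$ is the error that was actually observed. The preprocessing may use the validation inputs in any way at all.

\medskip
For $\epsilon,\delta\le0.01$ and $m\gtrsim L/\epsilon^3$ the two results match. The number of spare inputs needed in the worst case to come within $\epsilon$ of the reported error is then $\Theta(L/\epsilon)$. It does not grow with the number of inputs that leaked.

Sections~\ref{sec:notation} and~\ref{sec:basic} define attainability and explain why the obvious predictors fail. Section~\ref{sec:main} contains the main construction, and Section~\ref{sec:batch} a much cheaper one for batches of test points. Section~\ref{sec:selection} treats cross-validation and model selection, and Section~\ref{sec:lower} gives the lower bound. The longer proofs are in the Appendix.

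\subsection{Motivation}

Moscovich and Rosset examined twenty cross-validated analyses in \emph{Science} and judged that seven had preprocessed the entire data set. Many such analyses are meant to show that an outcome is predictable from certain measurements, which is a claim of attainability. The same issue arises in benchmarks that allow pretraining on unlabeled test text (Dubey, 2024).

There is good reason to separate this claim from the quality of the fitted model. In high dimension, for instance, principal component scores of new observations are shrunk relative to those of the observations used to compute the components (Lee, Zou and Wright, 2010). A model trained on the latter may fail on the former, yet the defect can be corrected. Such corrections are tailored to one transformation. We ask whether a repair exists for all of them.

\subsection{Related works}

The bias of the fitted model has been measured by Hornung et al.\ (2015), Dubey (2024) and Roth (2026). Moscovich and Rosset (2022) bound it under uniform stability. Related bounds in transductive learning assume stability (Cortes et al., 2009) or limited complexity (El-Yaniv and Pechyony, 2009). We make neither assumption, and change the predictor instead.

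It is well known that a transductive algorithm can be made inductive, with the same \emph{expected} error, by inserting the test point among its unlabeled inputs. See Kalai and Kanade (2021, Appendix~B) and Montasser, Hanneke and Srebro (2021). The closest high-probability results are those of Aden-Ali et al.\ (2023) and Dughmi, Kalayci and York (2024), which aggregate a learner over nested samples. Both start from a leave-one-out guarantee known in advance to hold on every admissible sample. The first treats realizable problems and loses a constant factor in the error. The second treats agnostic problems and loses order $\sqrt{\log(1/\delta)/k}$ with $k$ additional \emph{labeled} observations. We start from a single observed score of a pipeline that may fail on most samples. Our additional observations are unlabeled, and for large $m$ the loss is of order $\log(1/\delta)/k$.

Several of our tools are standard. Exponential weights and their analysis by change of measure are as in Catoni (2007). Lemma~\ref{lem:mixture}, for which we claim no novelty, combines online-to-batch conversion (Littlestone, 1989) with the proof of Chernoff's bound by products over random subsets (Schmidt, Siegel and Srinivasan, 1995; Impagliazzo and Kabanets, 2010). The lower bound uses secret sharing for general access structures (Benaloh and Leichter, 1990). The main new step in the upper bound is the coupling of Lemma~\ref{lem:coupling}.

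\section{Notation and definitions}\label{sec:notation}

\subsection{Pipelines and reruns}

All observations $z=(x,y)$ are drawn independently from an unknown distribution $\mathcal D$ on $\mathcal X\times\mathcal Y$, and all maps are measurable. We have a training set $\Strain$ of size $n\ge0$, a validation set $z_1,\ldots,z_m$, and \emph{spare inputs} $x_{m+1},\ldots,x_{m+k}$ whose labels are not observed. We write $[m]=\{1,\ldots,m\}$.

The loss $\ell$ takes values in $[0,1]$. A predictor $g$ may be randomized, in which case $\ell(y,g(x))$ denotes the loss averaged over its randomization. Its risk is
\[
\errgen(g)=\E_{(x,y)\sim\mathcal D}\,\ell(y,g(x)).
\]
For a convex loss, replacing a randomized prediction by its mean can only lower the risk.

As in Moscovich and Rosset (2022), a \emph{pipeline} is a pair $(A_T,A_f)$. The procedure $A_T$ receives the $n$ training inputs and $m$ other inputs, without labels, and returns a transformation $\hatT$. The procedure $A_f$ receives the transformed training set and returns a function $\hat f$. The fitted model is $\hat f\circ\hatT$.

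We take the pipeline to be deterministic and symmetric in the $m$ other inputs. This loses no generality. A random seed can be conditioned on, and an order can be encoded by independent uniform tags attached to the inputs.

A \emph{rerun} executes the pipeline with the same training set and a different choice of the $m$ other inputs. For an $m$-subset $U\subset[m+k]$, let $\hat f_U\circ\hatT_U$ be the model fitted using $(x_i)_{i\in U}$, and put
\[
\ell_i(U)=\ell\big(y_i,\hat f_U(\hatT_U(x_i))\big),\qquad e(U)=\frac1m\sum_{i\in U}\ell_i(U).
\]
The reported validation error is $\errval=e([m])$.

\subsection{Attainability}

\begin{definition}
The validation error of a pipeline is \emph{$(\epsilon,\delta)$-attainable with $k$ spare inputs} if some rule maps the training set, the validation set and the spare inputs to a predictor $\hat g$ such that
\[
\Pr\{\errgen(\hat g)>\errval+\epsilon\}\le\delta\qquad\text{for every }\mathcal D .
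\]
Let $k^*(\epsilon,\delta,n,m)$ be the least $k$ for which this holds for all pipelines and all losses in $[0,1]$.
\end{definition}

The rule may use the validation labels, as a final model refitted to all the data would.

\section{Basic properties of attainability}\label{sec:basic}

In expectation the question has a simple and known answer.

\begin{proposition}\label{prop:swap}
Let $g_{\mathrm{swap}}(x)$ be the prediction at $x$ of the rerun in which $x$ replaces $x_1$. Then $\E\,\errgen(g_{\mathrm{swap}})=\E\,\errval$.
\end{proposition}
\begin{proof}
By symmetry, both sides equal $\E\,\ell_1([m])$.
\end{proof}

This says little about the error reported in a particular study. Let $x$ be uniform on $[0,1]$ and $y=\ind\{x>1/2\}$, with the zero-one loss. Consider a pipeline that counts its inputs above $1/2$. If the count is even, its model is right at those $n+m$ inputs that it has seen and wrong elsewhere. If the count is odd, its model is wrong everywhere. Half the time it reports $\errval=0$. Yet the fitted model always has risk $1$, and $g_{\mathrm{swap}}$ always has risk $1/2$.

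\begin{remark}[limits of any general result]\label{rem:limits}
Let the labels be fair coins independent of a continuous input, so that every predictor has risk $1/2$.
\begin{enumerate}
\item A \emph{supervised} transformation can memorize the labels and report zero error. No amount of further data makes this attainable.
\item An unsupervised pipeline with binary predictions has $m\,\errval\sim\Bin(m,1/2)$. So $\epsilon$ cannot be smaller than the sampling error of an ordinary holdout set.
\item The learner that predicts the parity of its training labels has leave-one-out error zero with probability $1/2$ (compare Kearns and Ron, 1999). So leave-one-out errors can be unattainable even without preprocessing.
\end{enumerate}
\end{remark}

\section{Main result: attaining the validation error}\label{sec:main}

\subsection{The predictor}

Let $k\le m/2$. The construction has two parameters, an integer $1\le r\le k/6$ and a number $\beta>0$.

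\paragraph{(Step 1) Base predictors.}
Let $I$ be a set of spare indices and let $V\subset[m]$ have at least $m-|I|-1$ elements. The predictor $g_{I,V}$ treats an input $x$ as follows. For each $J\subset V$ of size $m-|I|-1$, rerun the pipeline on $x$ and the inputs indexed by $J\cup I$. Choose one rerun with probability proportional to
\[
\exp\{-\beta\times\text{its total loss on }(z_j)_{j\in J}\},
\]
and return its prediction at $x$. This is possible because the pipeline needs no label for $x$ or for the inputs in $I$.

\paragraph{(Step 2) Weights.}
For a sequence $\mathbf j=(j_1,\ldots,j_r)$ of distinct elements of $[m]$, let $V_0=[m]$ and $V_t=[m]\setminus\{j_1,\ldots,j_t\}$. If $|I|\ge k/3$, set
\[
h_t=1-\tfrac12\,\ell\big(y_{j_t},g_{I,V_t}(x_{j_t})\big),\qquad w(I,\mathbf j)=\prod_{t=1}^r h_t .
\]
Otherwise set $w(I,\mathbf j)=0$. Let $\pi$ be the law under which $I=U\setminus[m]$ for a uniform $m$-subset $U\subset[m+k]$, and $\mathbf j$ is uniform and independent of $I$. Put $Z=\E_\pi w$, which is positive.

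\paragraph{(Step 3) Prediction.}
The predictor $\hat g$ draws $(I,\mathbf j)$ with probability $\pi(I,\mathbf j)w(I,\mathbf j)/Z$, draws $t$ uniformly from $[r]$, and predicts with $g_{I,V_t}$.

\begin{theorem}\label{thm:main}
Let $1\le k\le m/2$, $\delta\in(0,1)$ and $L=\log(6/\delta)$. For every unsupervised pipeline, every loss in $[0,1]$ and every $n$, the validation error is $(\epsilon,\delta)$-attainable with $k$ spare inputs, where
\begin{equation}\label{eq:main}
\epsilon=\frac{30L}{k}+\frac{17\sqrt L}{(km)^{1/4}} .
\end{equation}
Whenever $\epsilon<1$, it is attained by $\hat g$, with $r$ and $\beta$ depending only on $k$, $m$ and $\delta$.
\end{theorem}

\begin{remark}[the holdout rate]
For $k=\lfloor m/2\rfloor$ the excess is $O(\sqrt{L/m})$. Up to a constant, the contaminated score certifies $\hat g$ as accurately as a clean score certifies a fixed model.
\end{remark}

\begin{remark}[the fitted model]
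The theorem makes no claim about $\hat f\circ\hatT$. In the pathological example of Moscovich and Rosset (2022), $\hatT$ fixes the inputs it has seen and collapses all others to a point, so the fitted model is constant on new data. Every rerun in Step~1 has seen $x$. Hence in that example $\hat g$ is exactly the model that would have been learned with no preprocessing.
\end{remark}

\subsection{Analysis}

The proof rests on four lemmas. The first reduces the problem to a lower bound on $Z$.

\begin{lemma}\label{lem:mixture}
For $\gamma\in(0,1)$, with probability at least $1-\gamma$ we have $1-\frac12\errgen(\hat g)\ge(\gamma Z)^{1/r}$.
\end{lemma}

The second says that the original run is unlikely to be exceptional among all reruns. Let $\hat e(U)$ be the mean of $\ell_i(U)$ over the labeled indices $i\in U\cap[m]$.

\begin{lemma}\label{lem:many}
Let $\gamma\in(0,1)$ satisfy $\exp(-2k/9)\le\gamma/4$, and let $\xi=\sqrt{2\log(2/\gamma)/m}$. With probability at least $1-2\gamma$, at least a fraction $\gamma/2$ of the $m$-subsets $U\subset[m+k]$ satisfy
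\[
|U\setminus[m]|\ge k/3\qquad\text{and}\qquad \hat e(U)\le\errval+\xi .
\]
\end{lemma}

For the other two lemmas, fix the data, a set $I$ of size $d\ge k/3$, and a level $\alpha\in[0,1]$. Put $a=m-d$. Call an $a$-subset $J\subset[m]$ \emph{good} if $\hat e(J\cup I)\le\alpha$. For $V\subset[m]$ with $|V|\ge a$, let $\rho(V)$ be the fraction of the $a$-subsets of $V$ that are good, and define
\[
H_j(V)=1-\tfrac12\,\ell\big(y_j,g_{I,V\setminus\{j\}}(x_j)\big)\quad(j\in V),\qquad
\mu(V)=\frac1{|V|}\sum_{j\in V}H_j(V).
\]

\begin{lemma}\label{lem:loo}
If $\rho(V)>0$, then
\[
\log\mu(V)\ge\log\Big(1-\frac\alpha2\Big)-\frac{\log\{1/\rho(V)\}}{\beta a}-\frac{3\beta}{8}.
\]
\end{lemma}

Consider now the \emph{deletion chain}. It starts at $V_0=[m]$, and at step $t$ it removes $j_t=j\in V_{t-1}$ with probability $H_j(V_{t-1})/\{|V_{t-1}|\,\mu(V_{t-1})\}$. Since $h_t=H_{j_t}(V_{t-1})$, the average $Z_I$ of $w(I,\mathbf j)$ over uniform $\mathbf j$ satisfies
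\begin{equation}\label{eq:chain}
Z_I=\E_{\mathrm{chain}}\prod_{t=1}^r\mu(V_{t-1}).
\end{equation}
It remains to show that good subsets survive along the chain. This is the main difficulty. The chain prefers to remove well-predicted points, so it moves towards atypical samples, and an arbitrary pipeline may fail on all of those. The last lemma shows that the biased deletions can be hidden in the complement of an exactly uniform subset.

\begin{lemma}\label{lem:coupling}
Let $b\ge2$ be an integer with $rb\le d$. The deletion chain can be coupled with a uniformly distributed $a$-subset $J\subset[m]$ so that, for $0\le t\le r$,
\[
\Pr(J\text{ is good}\mid j_1,\ldots,j_t)^2\le\exp\Big\{\frac{t}{4(b-1)}\Big\}\,\rho(V_t).
\]
\end{lemma}

With $b\approx d/r$, the exponent is of order $r^2/k$. Optimizing $\beta$ then leaves an excess risk of order $L/r+r/\sqrt{km}+\sqrt{L/m}$, and optimizing $r$ gives \eqref{eq:main}.

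\section{A simple procedure for batches of test points}\label{sec:batch}

The predictor $\hat g$ averages over exponentially many reruns. If the task is to label a batch of $m$ test inputs $x_{m+1},\ldots,x_{2m}$, far fewer are needed, and the test inputs themselves serve as the spare inputs.

\paragraph{Reruns:} Pair $x_i$ with $x_{m+i}$. Independently for each of $B$ reruns, choose one member of each pair by a fair coin and run the pipeline on the chosen inputs.

\paragraph{Ranking:} Order the reruns by increasing total loss on the labeled validation points that they contain.

\paragraph{Prediction:} Give each test input its prediction from the first rerun in this order that contains it. If there is none, predict arbitrarily.

\begin{theorem}\label{thm:batch}
Let $\delta\in(0,1)$ and $B=\lceil2\log_2(2m)/\delta\rceil$. For every unsupervised pipeline, every loss in $[0,1]$ and every $\mathcal D$, with probability at least $1-\delta$ the mean loss on the test batch is at most
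\[
\errval+C\sqrt{\frac{\log B}{m}},
\]
where $C$ is a universal constant.
\end{theorem}

\section{Consequences for cross-validation and model selection}\label{sec:selection}

Moscovich and Rosset found in simulations that tuning on contaminated scores can select a worse model. With the deployment above, the selected score is delivered, whichever candidates leak.

Suppose that $P$ pipelines, fixed in advance, are compared by $K$-fold cross-validation with folds of size $m$. Let $\errcv(\lambda)$ be the mean of the $K$ validation errors of pipeline $\lambda$. Let $\hat g_\lambda$ be the uniform mixture of its $K$ predictors from Theorem~\ref{thm:main}, built from the same spare inputs with confidence parameter $\delta/(KP)$. Call a pipeline \emph{clean} if it ignores the validation inputs. For a clean pipeline, let $\bar R(\lambda)$ be the mean risk of its $K$ fitted models.

\begin{corollary}\label{cor:selection}
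Let $1\le k\le m/2$, let $\epsilon$ be given by \eqref{eq:main} with $L=\log(6KP/\delta)$, and let $\hat\lambda$ minimize $\errcv$. With probability at least $1-\delta$,
\[
\errgen(\hat g_{\hat\lambda})\le\min_\lambda\errcv(\lambda)+\epsilon .
\]
With probability at least $1-2\delta$, every clean pipeline $\lambda$ in the comparison satisfies
\[
\errgen(\hat g_{\hat\lambda})\le\bar R(\lambda)+\epsilon+\sqrt{L/(2m)} .
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} to each pipeline and fold, take a union bound, and average over folds. For a clean pipeline, the fitted model is independent of its validation fold. Hoeffding's inequality and a second union bound give the last claim.
\end{proof}

\section{On the number of spare inputs that is necessary}\label{sec:lower}

Proposition~\ref{prop:swap} needs no spare inputs, and one might hope that a better construction would remove them from Theorem~\ref{thm:main}. The next result excludes this. It applies to every learning rule, including rules that know the pipeline, have unlimited computation and receive the labels of the spare inputs.

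\begin{theorem}\label{thm:lower}
Consider binary classification with the zero-one loss. Let $n,k\ge0$, $0<\epsilon\le0.01$ and $m\ge\epsilon^{-2}$. There are a finite input space and an unsupervised pipeline with the following property. For every rule that maps all $n+m+k$ labeled observations to a predictor $g$, some distribution $\mathcal D$ has
\[
\Pr\{\errgen(g)>\errval+\epsilon\}\ge\tfrac1{50}\exp(-100\,\epsilon k).
\]
\end{theorem}

The pipeline is artificial, but the idea is simple. The population contains many overlapping subgroups, each of about half its size. A sample of inputs reveals the labels of its members in a subgroup only if that subgroup is overrepresented in the sample. When exactly one subgroup is overrepresented, the pipeline is right on all its members, who make up more than half of the sample. Among new observations they make up only half. To do better, a learner must find a second overrepresented subgroup, and $k$ further observations fail to supply one with probability $\exp\{-O(\epsilon k)\}$.

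\begin{corollary}\label{cor:sharp}
There are universal constants $c,C>0$ such that, for $0<\epsilon,\delta\le0.01$, all $n$ and all $m\ge C\log(1/\delta)/\epsilon^3$,
\[
c\,\frac{\log(1/\delta)}{\epsilon}\le k^*(\epsilon,\delta,n,m)\le C\,\frac{\log(1/\delta)}{\epsilon}.
\]
The same bounds hold if the spare inputs are labeled.
\end{corollary}
\begin{proof}
Take $k=\lceil60L/\epsilon\rceil$ in Theorem~\ref{thm:main}. For large $C$ we have $k\le m/2$, and both terms of \eqref{eq:main} are at most $\epsilon/2$. Conversely, Theorem~\ref{thm:lower} forces $k^*\ge\log\{1/(50\delta)\}/(100\epsilon)$.
\end{proof}

\section{Conclusion}

For i.i.d.\ data and bounded losses, the view that unsupervised preprocessing gives no unfair advantage has a precise form.
\begin{enumerate}
\item If the reported error must be attained from the same data, the view is false in the worst case, however large the sample.
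\item For large validation sets it becomes true, within $\epsilon$ and with confidence $1-\delta$, after adding order $\log(1/\delta)/\epsilon$ unlabeled inputs. No smaller order suffices.
\item With $m/2$ unlabeled inputs, a contaminated score is a certificate of the usual holdout accuracy. What it certifies is a predictor that reruns the pipeline.
\end{enumerate}
Two questions remain open. When $m$ lies between $L/\epsilon^2$ and $L/\epsilon^3$ in order of magnitude, our upper bound on $k^*$ is of order $L^2/(m\epsilon^4)$ and does not match the lower bound $L/\epsilon$. We also do not know whether the optimal number of spare inputs can be achieved with polynomially many reruns. When the fitted model itself is to be deployed, preprocessing should still be fitted within the training set.

\appendix
\section*{Appendix. Technical proofs}

We use three standard facts.
\begin{itemize}
\item[(F1)] (Hoeffding, 1963.) Let $X_1,\ldots,X_a$ be sampled, with or without replacement, from a finite population in $[0,1]$ with mean $\bar X$. Then $\E\exp\{s\sum_i(X_i-\bar X)\}\le\exp(s^2a/8)$ for all real $s$. The sample mean deviates from $\bar X$ by at least $\xi$ in a given direction with probability at most $\exp(-2a\xi^2)$.
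\item[(F2)] For laws $\nu,\nu_0$ on a finite set and any function $F$, we have $\E_\nu F\le\KL(\nu\|\nu_0)+\log\E_{\nu_0}\exp F$.
\item[(F3)] (Bernstein's inequality.) A sum of independent $[0,1]$-valued variables with total variance at most $\sigma^2$ exceeds its mean by more than $\sqrt{2\sigma^2s}+s$ with probability at most $\exp(-s)$.
\end{itemize}

\subsection*{Proof of Lemma~\ref{lem:mixture}}

Fix $(I,\mathbf j)$ with $|I|\ge k/3$, and put $\kappa_t=1-\frac12\errgen(g_{I,V_t})\ge\frac12$. Let $\mathcal F_t$ be generated by $\Strain$, the spare inputs and $(z_j)_{j\in V_t}$. The predictor $g_{I,V_t}$ is $\mathcal F_t$-measurable and $z_{j_t}$ is independent of $\mathcal F_t$. Hence $\E(h_t\mid\mathcal F_t)=\kappa_t$. For $u>t$, both $h_u$ and $\kappa_u$ are $\mathcal F_t$-measurable. Conditioning successively on $\mathcal F_1,\ldots,\mathcal F_r$ gives $\E\prod_t(h_t/\kappa_t)=1$.

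By Markov's inequality, $\E_\pi(w/\prod_t\kappa_t)\le1/\gamma$ with probability at least $1-\gamma$. Let $\tilde\pi=\pi w/Z$ and $\bar\kappa=r^{-1}\sum_t\kappa_t$. The inequality of arithmetic and geometric means, followed by Jensen's inequality, gives
\[
\frac1\gamma\ge Z\,\E_{\tilde\pi}\prod_t\kappa_t^{-1}\ge Z\,\E_{\tilde\pi}\bar\kappa^{-r}\ge Z\,(\E_{\tilde\pi}\bar\kappa)^{-r}.
\]
Finally, $\E_{\tilde\pi}\bar\kappa=1-\frac12\errgen(\hat g)$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:many}}

Let $p(U)$ be the fraction of $m$-subsets $U'$ with $e(U')\le e(U)$. For any data, the sets with $p(U)<\gamma$ form a fraction less than $\gamma$, as one sees by considering the one among them with the largest $e(U)$. By exchangeability, all the $p(U)$ have the same law. So with probability at least $1-\gamma$, at least a fraction $\gamma$ of the sets have $e(U)\le\errval$.

For fixed $U$, the losses $(\ell_i(U))_{i\in U}$ are exchangeable and $|U\cap[m]|\ge m-k\ge m/2$. By (F1),
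\[
\Pr\{\hat e(U)>e(U)+\xi\}\le\exp(-m\xi^2)=\gamma^2/4 .
\]
By Markov's inequality, with probability at least $1-\gamma$ this happens for at most a fraction $\gamma/4$ of the sets.

For uniform $U$, the count $|U\setminus[m]|$ is distributed as the sum of $k$ draws without replacement from $m$ ones and $k$ zeros. Its mean is at least $2k/3$. By (F1) it is below $k/3$ for at most a fraction $\exp(-2k/9)\le\gamma/4$ of the sets. Removing both exceptional families leaves a fraction at least $\gamma/2$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:loo}}

For an $a$-subset $J\subset V$, let $\Lambda(J)=\sum_{j\in J}\ell_j(J\cup I)$. Let $\nu_0$ be uniform on these subsets and let $\nu\propto\exp(-\beta\Lambda)\,\nu_0$. Define
\[
u_j=\E_\nu\{\ell_j(J\cup I)\mid j\in J\}\in[0,1],\qquad \bar u=\frac1{|V|}\sum_{j\in V}u_j .
\]
At the input $x_j$, the predictor $g_{I,V\setminus\{j\}}$ chooses among the reruns $J\cup I$ with $j\in J$, using weights $\exp\{-\beta\Lambda(J)+\beta\ell_j(J\cup I)\}$. Its loss is therefore the mean of $\ell_j(J\cup I)$ under an exponential tilt of $\nu(\cdot\mid j\in J)$ with parameter $\beta$. The derivative of this mean with respect to the tilt is a variance, which is at most $1/4$. So the loss is at most $u_j+\beta/4$.

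By the definition of $u_j$, we have $\E_\nu\sum_{j\in J}u_j=\E_\nu\Lambda$. Apply (F2) to $F(J)=\beta(a\bar u-\sum_{j\in J}u_j)$, and bound the exponential moment by (F1). This gives
\begin{align*}
\beta a\bar u&\le\beta\,\E_\nu\Lambda+\KL(\nu\|\nu_0)+\beta^2a/8\\
&=-\log\E_{\nu_0}\exp(-\beta\Lambda)+\beta^2a/8\\
&\le\beta a\alpha+\log\{1/\rho(V)\}+\beta^2a/8,
\end{align*}
where the last step keeps only the good subsets. Hence the average over $j\in V$ of the loss of $g_{I,V\setminus\{j\}}$ at $z_j$ is at most $\alpha+\log\{1/\rho(V)\}/(\beta a)+3\beta/8$. The lemma follows because $u\mapsto\log(1-u/2)$ is decreasing and $1$-Lipschitz on $[0,1]$. \hfill$\square$

\subsection*{Proof of Lemma~\ref{lem:coupling}}

\paragraph{Generating the chain.}
At step $t$, write $V=V_{t-1}$ and $f(j)=H_j(V)/\mu(V)$. The function $f$ has mean one on $V$. Since $H_j(V)\in[\frac12,1]$, any two values of $f$ differ by at most one. Draw $c_1,\ldots,c_b$ independently and uniformly from $V$, and select position $i$ with probability
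\[
\frac1b\Big\{1+f(c_i)-\frac1{b-1}\sum_{i'\ne i}f(c_{i'})\Big\}.
\]
These numbers are nonnegative and sum to one. Let $j_t$ be the selected draw and let $o_t\in V^{b-1}$ list the other draws in order. Writing $\bar f(o)$ for the mean of $f$ over the entries of $o$, we have
\begin{equation}\label{eq:joint}
\Pr(j_t=j,\ o_t=o\mid\text{past})=|V|^{-b}\{1+f(j)-\bar f(o)\}.
\end{equation}
Summing over $o$ gives $f(j)/|V|$, so $(j_t)$ is the deletion chain.

The right side of \eqref{eq:joint} depends on the past only through $V_{t-1}$. Therefore, given $j_1,\ldots,j_t$, the lists $o_1,\ldots,o_t$ are independent. Relative to the uniform law on $V^{b-1}$, the list $o_t$ has density $1-\{\bar f(o)-1\}/f(j_t)$. Under that uniform law, the second moment of this density is
\[
1+\frac{\var\,H_j(V)}{(b-1)H_{j_t}(V)^2}\le1+\frac1{4(b-1)},
\]
where the variance is over uniform $j\in V$ and is at most $1/16$. The same holds at each earlier step. Fix $j_1,\ldots,j_t$, and let $\E_0$ denote expectation when the lists $o_u$, $u\le t$, are independent and uniform on $V_{u-1}^{b-1}$. The density $D_t$ of their true conditional law satisfies
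\begin{equation}\label{eq:second}
\E_0D_t^2\le\exp\Big\{\frac t{4(b-1)}\Big\}.
\end{equation}

\paragraph{Generating $J$.}
Let $Y_t$ be the set of indices in $[m]$ that were never drawn in steps $1,\ldots,t$. Then $Y_0=[m]$, $Y_t\subset V_t$ and $|Y_r|\ge m-rb\ge a$. Let $J$ be a uniform $a$-subset of $Y_r$.

We claim that, given everything up to step $t$, the set $J$ is a uniform $a$-subset of $Y_t$. This holds for $t=r$. Suppose it holds for $t$, and condition on everything up to step $t-1$. The set $Y_t$ is obtained from $Y_{t-1}$ by removing $b$ independent uniform draws from $V_{t-1}\supset Y_{t-1}$, regardless of which draw is selected. So the laws of $Y_t$ and of $J$ are invariant under permutations of $Y_{t-1}$. This proves the claim for $t-1$. At $t=0$ it shows that $J$ is uniform.

\paragraph{The comparison.}
By the claim,
\[
\Pr(J\text{ is good}\mid j_1,\ldots,j_t)=\E_0\{D_t\,\rho(Y_t)\}.
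\]
Under $\E_0$, the law of $Y_t$ is invariant under permutations of $V_t$, because $V_t\subset V_{u-1}$ for all $u\le t$. Hence $\E_0\rho(Y_t)^2\le\E_0\rho(Y_t)=\rho(V_t)$. The Cauchy--Schwarz inequality and \eqref{eq:second} finish the proof. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:main}}

If $k\le30L$, then $\epsilon\ge1$ and any predictor will do. So let $k>30L$. Put $\gamma=\delta/3$, so that $L=\log(2/\gamma)>1$, and choose
\[
s=\min\big\{k/6,\ \sqrt L\,(km)^{1/4}\big\},\qquad r=\lfloor s\rfloor,\qquad
\beta^2=\frac{4(8L+9r^2/k)}{3m}.
\]
Then $s\ge5$ and $r\ge4s/5$. The hypothesis of Lemma~\ref{lem:many} holds. With probability at least $1-\delta$ the conclusions of Lemmas~\ref{lem:mixture} and~\ref{lem:many} both hold. Fix such data, and let $\alpha=\min\{1,\errval+\sqrt{2L/m}\}$.

Fix $I$ with $d=|I|\ge k/3$ and write $\rho_I=\rho([m])$. Suppose that $\rho_I>0$. Apply Lemma~\ref{lem:coupling} with $b=\lfloor d/r\rfloor\ge2$. Since $b-1\ge(b+1)/3\ge k/(9r)$, the exponent in that lemma is at most $\chi=9r^2/(4k)$.

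Let $G$ be the event that $J$ is good, and let $p_t=\Pr(G\mid j_1,\ldots,j_t)$. Then $\Pr(G)=\rho_I$ and
\[
\E(1/p_t\mid G)=\Pr(p_t>0)/\rho_I\le1/\rho_I .
\]
By Lemma~\ref{lem:coupling} and Jensen's inequality,
\begin{equation}\label{eq:survive}
\E\big[\log\{1/\rho(V_t)\}\mid G\big]\le2\log(1/\rho_I)+\chi .
\end{equation}
Restricting the expectation in \eqref{eq:chain} to $G$ and using Jensen's inequality again,
\[
Z_I\ge\rho_I\exp\Big[\sum_{t=1}^r\E\{\log\mu(V_{t-1})\mid G\}\Big].
\]
Now apply Lemma~\ref{lem:loo}, the bound \eqref{eq:survive} and $a\ge m/2$. With $\omega=1+4r/(\beta m)$ we obtain
\begin{equation}\label{eq:ZI}
Z_I\ge\rho_I^{\,\omega}\Big(1-\frac\alpha2\Big)^r\exp\Big\{-r\Big(\frac{9r^2}{2\beta km}+\frac{3\beta}8\Big)\Big\}.
\end{equation}
This also holds when $\rho_I=0$, and when $|I|<k/3$ if we set $\rho_I=0$ in that case.

For uniform $U$, the set $U\cap[m]$ is a uniform $a$-subset of $[m]$ given $I=U\setminus[m]$. So Lemma~\ref{lem:many} says that $\E_\pi\rho_I\ge\gamma/2=\exp(-L)$. Since $\omega\ge1$, it follows that $\E_\pi\rho_I^{\,\omega}\ge\exp(-\omega L)$. Average \eqref{eq:ZI} over $I$ and apply Lemma~\ref{lem:mixture}:
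\[
1-\tfrac12\errgen(\hat g)\ge\Big(1-\frac\alpha2\Big)\exp(-\Delta)\ge1-\frac\alpha2-\Delta,\qquad
\Delta=\frac{2L}r+\frac{8L+9r^2/k}{2\beta m}+\frac{3\beta}8 .
\]
With our choice of $\beta$ this gives
\[
\errgen(\hat g)\le\errval+\frac{4L}r+(\sqrt2+\sqrt{24})\sqrt{\frac Lm}+\frac{\sqrt{27}\,r}{\sqrt{km}} .
\]
Let $\eta=\sqrt L/(km)^{1/4}$. Then $4L/r\le5L/s\le30L/k+5\eta$, and both $\sqrt{L/m}$ and $r/\sqrt{km}$ are at most $\eta$. Since $5+\sqrt2+\sqrt{24}+\sqrt{27}<17$, the theorem follows. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:batch}}

Let $\sigma^b\in\{0,1\}^m$ be the coins of rerun $b$, which uses $U_b=\{i+m\sigma^b_i:i\in[m]\}$. Let $\ell^b_i$ be its loss on the chosen member of pair $i$. Given all the coins, the chosen observations are an i.i.d.\ sample. So for each fixed $b$, the vector $(\ell^b_i)_{i\in[m]}$ is independent of all the coins.

Put $L'=\log(16B/\delta)\le5\log B$ and $v=\sqrt{L'/m}$. We may assume $v\le1/2$, since otherwise the claim is trivial for large $C$. Let $q=\lceil\log_2(1/v)\rceil\le\log_2(2m)$.

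Swapping the members of each pair by independent fair coins preserves the law of the data. It follows that $\errval,e(U_1),\ldots,e(U_B)$ are exchangeable. So, except with probability $q/(B+1)\le\delta/2$, at least $q$ reruns have $e(U_b)\le\errval$.

The reruns are ranked by $O_b=(2/m)\sum_i(1-\sigma^b_i)\ell^b_i$. By Hoeffding's inequality for independent variables, $|O_b-e(U_b)|\le\sqrt2\,v$ for all $b$, except with probability $2B\exp(-L')=\delta/8$. On these two events, each of the first $q$ reruns in the ranking has $e(U_b)\le\errval+3v$.

For fixed distinct $b_1,\ldots,b_j$, fact (F3) shows that, except with probability $\exp(-jL')$,
\[
\frac1m\sum_i\ell_i^{b_j}\,\ind\{\sigma_i^{b_1}=\cdots=\sigma_i^{b_{j-1}}=0,\ \sigma_i^{b_j}=1\}\le2^{-j}e(U_{b_j})+\eta_j,
\]
where $\eta_j=v\sqrt{2j2^{-j}}+jv^2$. In the same way, except with probability $\exp(-qL')$, the fraction of test inputs contained in none of $q$ fixed reruns is at most $2^{-q}+\eta_q$. A union bound over all tuples costs at most $\sum_{j\ge1}(\delta/16)^j+\delta/16<\delta/4$.

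Apply these bounds to the first $q$ reruns in the ranking. The mean test loss is at most
\[
\sum_{j=1}^q2^{-j}(\errval+3v)+2^{-q}+2\sum_{j=1}^q\eta_j .
\]
This is at most $\errval+O(v)$, because $2^{-q}\le v$, the series $\sum_j\sqrt{j2^{-j}}$ converges, and $q^2v$ is bounded. \hfill$\square$

\subsection*{Proof of Theorem~\ref{thm:lower}}

Put $N=n+m$, $\theta=6\epsilon$ and $\tau=\lceil(\frac12+\theta)N\rceil$, and define
\[
p_0=\Pr\{\Bin(N,\tfrac12)\ge\tau\},\qquad p_1=\Pr\{\Bin(N+k,\tfrac12)\ge\tau-2\},\qquad Q=\lceil1/(2p_1)\rceil .
\]
Inputs will carry identifiers in $[q]$. Below, $o(1)$ refers to $q\to\infty$ with the other parameters fixed, and is uniform over learning rules. We draw $\mathcal D$ at random and bound the average probability of failure, which suffices.

\paragraph{Sampling distribution:}
Draw independent fair bits $y(i)$, $i\in[q]$, and independently draw uniformly random subsets $R_1,\ldots,R_Q\subset[q]$. For every $N$-subset $U\subset[q]$, define $s_U\in\{0,1\}^U$ by
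\[
s_U(i)=\begin{cases}y(i)&\text{if }i\in R_l\text{ for some }l\text{ with }|R_l\cap U|\ge\tau,\\0&\text{otherwise.}\end{cases}
\]
Independently for each $U$, draw \emph{shares} $\sigma_{U,i}\in\{0,1\}^U$, $i\in U$, uniformly subject to $\sum_{i\in U}\sigma_{U,i}=s_U$ modulo $2$. Any proper subcollection of these shares is uniform, whatever the value of $s_U$. Let $x(i)=(i,(\sigma_{U,i})_{U\ni i})$, and let $\mathcal D$ be uniform on the $q$ pairs $(x(i),y(i))$. The input space is the finite set of all tuples of this form.

\paragraph{Pipeline:}
If the $N$ inputs have distinct identifiers, forming a set $U$, then $A_T$ adds their shares for $U$ and obtains $s_U$. The transformation $\hatT$ maps an input with identifier $i\in U$ to $s_U(i)$, and any other input to $0$. If an identifier is repeated, then $\hatT\equiv0$. The learner $A_f$ returns the identity. This pipeline is symmetric and reads no labels.

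\paragraph{The event.}
Let $U_0$ be the set of training and validation identifiers, and let $W$ be the set of all observed identifiers. Let $\mathcal E$ be the event that the $N+k$ identifiers are distinct, that exactly one $l$ has $|R_l\cap W|\ge\tau-2$, and that this $l$ has $|R_l\cap U_0|\ge\tau$. On $\mathcal E$, write $R$ for this set $R_l$. Since $(Q-1)p_1\le1/2$,
\[
\Pr(\mathcal E)=\{1-o(1)\}\,Qp_0(1-p_1)^{Q-1}\ge\{1-o(1)\}\frac{p_0}{4p_1}.
\]

\paragraph{The validation error.}
On $\mathcal E$, the pipeline errs exactly at the validation points outside $R$ whose label is $1$. Given $\mathcal E$ and $|R\cap U_0|$, the members of $R$ occupy uniformly random positions among the $N$ observations, and the labels are independent fair bits. Each error indicator thus has mean at most $\frac14-\frac\theta2$, and distinct indicators have nonpositive covariance. By Chebyshev's inequality,
\begin{equation}\label{eq:lowval}
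\Pr\big(\errval>\tfrac14-2\epsilon\mid\mathcal E\big)\le\frac1{4m\epsilon^2}\le\frac14 .
\end{equation}

\paragraph{The risk.}
Condition on the sets $R_l$ and on the observed identifiers, and suppose that $\mathcal E$ holds. Let $\phi_i$ be the probability that $g$ predicts $1$ at $x(i)$. Its loss there is $\frac12+\zeta_i$, where $\zeta_i=\{1-2y(i)\}(\phi_i-\frac12)$.

Take distinct $i,i'\notin R\cup W$ and let $W'=W\cup\{i,i'\}$. We claim that $(y(i),y(i'))$ is independent of the labeled sample together with $x(i)$ and $x(i')$. If $U\not\subset W'$, then $W'$ holds only a proper subcollection of the shares for $U$, and these are uniform. If $U\subset W'$, then every set other than $R$ has $|R_l\cap U|\le(\tau-3)+2<\tau$, so $s_U$ involves only labels in $R$. Hence, given all the labels, the law of the sample, $x(i)$ and $x(i')$ depends only on the labels in $R\cup W$. This proves the claim.

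It follows that $\E\zeta_i\zeta_{i'}=0$, so $q^{-1}\sum_{i\notin R\cup W}\zeta_i$ has second moment at most $1/(4q)$. Moreover, $\mathcal E$ does not involve membership in the sets $R_l$ outside $W$. So given $\mathcal E$, the fraction of identifiers outside $R\cup W$ tends to $1/2$ in probability. Counting only the losses at these identifiers,
\begin{equation}\label{eq:highrisk}
\Pr\big\{\errgen(g)\le\tfrac14-\epsilon\mid\mathcal E\big\}=o(1).
\end{equation}
By \eqref{eq:lowval} and \eqref{eq:highrisk}, for large $q$,
\begin{equation}\label{eq:ratio}
\Pr\{\errgen(g)>\errval+\epsilon\}\ge\Big\{\frac3{16}-o(1)\Big\}\frac{p_0}{p_1}\ge\frac{p_0}{6p_1}.
\end{equation}

\paragraph{The binomial tails.}
Let $\varphi$ be the mass function of $\Bin(N,\frac12)$ and let $F(u)=\sum_{v\ge u}\varphi(v)$. Then $p_0=F(\tau)$ and $p_1\le F(\tau-k-2)$. For integers $1\le v\le(\frac12+2\theta)N$,
\[
\frac{\varphi(v)}{\varphi(v-1)}=\frac{N-v+1}{v}\ge\frac{1-4\theta}{1+4\theta}\ge1-8\theta\ge0.52 .
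\]
Let $M=\lfloor\theta N\rfloor$. Since $\theta^2N\ge36$, we have $M\ge35/\theta$. For $1\le u\le\tau$ we have $u-1+M\le(\frac12+2\theta)N$, and so
\[
F(u)\ge\varphi(u-1)\sum_{i=1}^M(1-8\theta)^i\ge\frac{\varphi(u-1)}{16\theta}.
\]
Therefore $F(u-1)\le(1+16\theta)F(u)$ for every integer $u\le\tau$, the case $u\le0$ being trivial. Iterating,
\[
p_0/p_1\ge\exp\{-96\epsilon(k+2)\}\ge\exp(-1.92)\exp(-100\epsilon k).
\]
Since $\exp(-1.92)/6>1/50$, the theorem follows from \eqref{eq:ratio}. \hfill$\square$

\section*{References}
\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=1pt}
\item Aden-Ali, I., Cherapanamjeri, Y., Shetty, A. and Zhivotovskiy, N. (2023). Optimal PAC bounds without uniform convergence. arXiv:2304.09167.
\item Benaloh, J. and Leichter, J. (1990). Generalized secret sharing and monotone functions. In \emph{Advances in Cryptology, CRYPTO '88}.
\item Catoni, O. (2007). \emph{PAC-Bayesian Supervised Classification}. Institute of Mathematical Statistics.
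\item Cortes, C., Mohri, M., Pechyony, D. and Rastogi, A. (2009). Stability analysis and learning bounds for transductive regression algorithms. arXiv:0904.0814.
\item Dubey, K. (2024). Evaluating the fairness of task-adaptive pretraining on unlabeled test data before few-shot text classification. arXiv:2410.00179.
\item Dughmi, S., Kalayci, Y. H. and York, G. (2024). Is transductive learning equivalent to PAC learning? arXiv:2405.05190.
\item El-Yaniv, R. and Pechyony, D. (2009). Transductive Rademacher complexity and its applications. \emph{Journal of Artificial Intelligence Research} 35.
\item Hastie, T., Tibshirani, R. and Friedman, J. (2009). \emph{The Elements of Statistical Learning}, 2nd ed. Springer.
\item Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association} 58, 13--30.
\item Hornung, R. et al. (2015). A measure of the impact of CV incompleteness on prediction error estimation with application to PCA and normalization. \emph{BMC Medical Research Methodology} 15.
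\item Impagliazzo, R. and Kabanets, V. (2010). Constructive proofs of concentration bounds. In \emph{APPROX-RANDOM}.
\item Kalai, A. T. and Kanade, V. (2021). Towards optimally abstaining from prediction with OOD test examples. arXiv:2105.14119.
\item Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. \emph{Neural Computation} 11.
\item Lee, S., Zou, F. and Wright, F. A. (2010). Convergence and prediction of principal component scores in high-dimensional settings. \emph{Annals of Statistics} 38.
\item Littlestone, N. (1989). From on-line to batch learning. In \emph{COLT}.
\item Montasser, O., Hanneke, S. and Srebro, N. (2021). Transductive robust learning guarantees. arXiv:2110.10602.
\item Moscovich, A. and Rosset, S. (2022). On the cross-validation bias due to unsupervised preprocessing. \emph{Journal of the Royal Statistical Society, Series B} 84, 1474--1502.
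\item Roth, S. (2026). Which leakage types matter? A quantitative landscape across 2,047 benchmark datasets. arXiv:2604.04199.
\item Schmidt, J. P., Siegel, A. and Srinivasan, A. (1995). Chernoff--Hoeffding bounds for applications with limited independence. \emph{SIAM Journal on Discrete Mathematics} 8.
\end{list}

\end{document}
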